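# The structure and learnability of Pauli-sparse quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two results about pure states with a concentrated Pauli spectrum, the quantum counterparts of Fourier-sparse Boolean functions.

The first is an inverse theorem. Every $n$-qubit pure state has a stabilizer basis in which, for all $\alpha\in[0,1]$, the Rényi-$\alpha$ entropy of the measurement outcome is at most 13 times the stabilizer entropy $M_\alpha$ of the state. No basis can do better than $M_\alpha/2$. In particular, a state with $k2^n$ non-zero Pauli coefficients is exactly a superposition of at most $k^{13}$ elements of one stabilizer basis. We deduce that its stabilizer nullity is at most $2\sqrt k+O(\log k)$, where the constant 2 is optimal. We also deduce that the robustness of magic of a pure state is polynomially equivalent to its Pauli $\ell_1$-norm and, in each odd prime dimension, to the $\ell_1$-norm of its Wigner function.

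The second result is that $O(n)+\widetilde O(k/\varepsilon^2)$ copies suffice to learn a state with $k2^n$ non-zero Pauli coefficients to trace distance $\varepsilon$. This is optimal up to logarithmic factors.

## 1 Introduction

### 1.1 Quantum learning theory and sparse spectra

Many quantum learning algorithms work by sampling from the spectrum of the unknown object. Their cost depends on how much structure a small spectrum forces. Arunachalam, Chakraborty, Lee, Paraashar and de Wolf [1] studied Boolean functions with $k$ non-zero Fourier coefficients. By a theorem of Sanyal [2], such a function depends on only $O(\sqrt k\log k)$ parities. The learner of [1] finds these parities by Fourier sampling and then solves a problem whose size is independent of $n$. It uses $\widetilde O(k^{1.5})$ quantum examples, which Ye [3] recently improved to a near-optimal $\widetilde O(k)$.

A quantum example is a very special state, but each ingredient of this story has a well-studied counterpart for arbitrary pure states.

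| Boolean functions | Pure states |
|---|---|
| parities | stabilizer states |
| Fourier sampling | Bell difference sampling |
| Fourier sparsity | Pauli rank [4] |
| Fourier dimension | stabilizer nullity [5] |
| Fourier entropies | stabilizer entropies [6] |

This paper determines what a small spectrum forces in the right-hand column, and how many copies are needed to learn a state with a sparse spectrum.

### 1.2 The structure of Pauli-sparse states

An $n$-qubit pure state $\psi$ defines a distribution $p(P)=2^{-n}\langle\psi|P|\psi\rangle^2$ on the $4^n$ Pauli operators. Its support has at least $2^n$ elements, with equality exactly for stabilizer states. We call $\psi$ *$k$-Pauli-sparse* if the support has at most $k2^n$ elements.

More generally, the *stabilizer entropies* of Leone, Oliviero and Hamma [6] are $M_\alpha(\psi)=H_\alpha(p)-n$, where $H_\alpha$ is the Rényi entropy. Thus $2^{M_0}$ is the Pauli sparsity. Also, $2^{M_{1/2}/2}$ is the *stabilizer norm* $\mathcal D(\psi)=2^{-n}\sum_P|\langle\psi|P|\psi\rangle|$.

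One way to make these quantities small is to apply a Clifford unitary to a state that is concentrated on few computational basis states. Indeed, $M_\alpha\le 2H_\alpha(\mu)$ whenever $\mu$ is the outcome distribution of measuring $\psi$ in a stabilizer basis. The question is whether this is the only way.

Tarabunga et al. [7] studied the minimum of $H_\alpha(\mu)$ over stabilizer bases, and showed that it scales like $M_\alpha$ for $\alpha\ge2$. That range is governed by the polynomial inverse theorems of [8, 9, 10], which give a stabilizer state having fidelity $2^{-O(M_2+1)}$ with $\psi$. However, a small $M_2$ constrains only a part of the state. The superposition of $|0^n\rangle$ with a Haar-random state has $M_2=O(1)$, and it has no short description. Iterating these theorems gives a sum of stabilizer states from unrelated bases, plus a remainder [11].

We prove the converse for $0\le\alpha\le1$, where it describes the whole state. Every pure state has one stabilizer basis such that

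$$\tfrac12M_\alpha(\psi)\ \le\ H_\alpha(\mu)\ \le\ 13\,M_\alpha(\psi)\qquad\text{for all }\alpha\in[0,1].\tag{1}$$

We know of no earlier converse in this range. It has the following consequences.

- **Exact structure.** A $k$-Pauli-sparse state is a Clifford unitary applied to a state with at most $k^{13}$ non-zero amplitudes. In particular its exact stabilizer rank is at most $k^{13}$.
- **Sparsity versus dimension.** The stabilizer nullity $\nu$ is the least number of qubits into which a Clifford unitary can compress the state. The Pauli sparsity is at most $2^\nu$ [6]. In the other direction we prove $\nu\le2\sqrt k+O(\log k)$, and give states with $\nu\ge2\sqrt k-2$. This is the analogue of Sanyal's theorem, with the optimal leading constant.
- **Robustness of magic.** The robustness $\mathcal R$ of Howard and Campbell [12] governs the cost of simulation by sampling stabilizer states. It is defined by a linear program with $2^{\Theta(n^2)}$ variables, and $\mathcal D$ is its standard lower bound. We show $\mathcal D\le\mathcal R\le2\mathcal D^{26}$ for all pure states.
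- **A polynomial Hudson theorem.** In odd dimension, a pure state with non-negative Wigner function is a stabilizer state [13]. A robust version is known for small negativity [14]. We show that, in each odd prime dimension, $\mathcal R$ is polynomially bounded by the Wigner $\ell_1$-norm, however large that norm is.
- **Simulation.** A circuit whose intermediate states all have polynomial stabilizer norm can be simulated classically in quasi-polynomial time, even if it has polynomially many non-Clifford gates. This parallels Vidal's theorem for slightly entangled computations [15].

We also characterize the Boolean functions with Fourier-sparse derivatives, and the unitaries with a sparse Pauli transfer matrix.

The main new step is an uncertainty argument. It is known that $p$ is its own symplectic Fourier transform [14]. We use a shifted form of this identity, which is an instance of the classical Fierz identities. For independent $\mathbf X,\mathbf Y\sim p$, it shows that *every* conditional distribution of $\mathbf X$ given $\mathbf X+\mathbf Y$ is proportional to the squared modulus of a self-dual function. Each therefore has entropy at least $n$, and so

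$$H_\alpha(\mathbf X+\mathbf Y)-H_\alpha(\mathbf X)\le M_\alpha(\psi).$$

The entire Pauli spectrum thus has small doubling. The arguments of [8, 9, 10] obtain small doubling only for a piece of it. We then apply the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [16, 17]. A tool of this strength is necessary, because (1) implies that theorem over $\mathbb F_2$.

### 1.3 Learning Pauli-sparse states from copies

For the second result, the learner receives copies of an unknown $k$-Pauli-sparse state. It must output a pure state within trace distance $\varepsilon$.

The learner of Grewal, Iyer, Kretschmer and Liang [18] uses a number of copies exponential in the nullity, and the nullity can be about $2\sqrt k$. Estimating all Pauli expectations as in [19] gives a bound of $O(nk^2/\varepsilon^4)$. Sen [20] gave a near-optimal learner for states that are sparse in a known basis. Here the basis is unknown, and the number of non-zero amplitudes can be as large as $k^{1.7}$ in every stabilizer basis (Section 5).

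We show that

$$O\!\left(n+\frac{k(\log k)^4\log(1/\varepsilon)}{\varepsilon^2}\right)$$

copies suffice, and that $\Omega(n+k/\varepsilon^2)$ are necessary.

The learner follows the two-phase plan of [1]. Phase 1 uses Bell difference sampling, as in [18], to reduce to $O(\sqrt k)$ qubits. For Phase 2 we prove that the remaining states have a net of size $2^{\widetilde O(k)}$. Both phases rely on the first result. We bound only the number of copies; this learner is not time-efficient.

## 2 Preliminaries

**Notation.** Logarithms are to base 2, and states are unit vectors. We consider $n$ qudits of prime dimension $q$, and write $N=q^n$ and $\omega=e^{2\pi i/q}$. The amplitudes of $\psi$ are $\psi(u)$ for $u\in\mathbb F_q^n$, and $\|\psi\|_1=\sum_u|\psi(u)|$. The fidelity of two states is $|\langle\phi|\psi\rangle|^2$. Their trace distance is $\sqrt{1-|\langle\phi|\psi\rangle|^2}$, which equals the operator norm of $|\phi\rangle\langle\phi|-|\psi\rangle\langle\psi|$.

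**The Pauli spectrum.** For $x=(a,b)\in\mathbb F_q^{2n}$ let $W_x|u\rangle=\omega^{b\cdot u}|u+a\rangle$. Then $W_xW_y$ equals $W_{x+y}$ up to a phase, and

$$W_xW_y=\omega^{[x,y]}W_yW_x,\qquad [(a,b),(a',b')]=b\cdot a'-b'\cdot a.$$

The operators $W_x/\sqrt N$ form an orthonormal basis of the space of matrices. Hence

$$\mathrm{SWAP}=\frac1N\sum_xW_x\otimes W_x^\dagger,\tag{2}$$

and for any two states $\phi,\psi$ the function

$$p(x)=\frac1N|\langle\phi|W_x|\psi\rangle|^2$$

is a probability distribution with all values at most $1/N$. We call it the *Pauli distribution* of the pair. Define $M_\alpha(\phi,\psi)=H_\alpha(p)-\log N$ and $M_\alpha(\psi)=M_\alpha(\psi,\psi)$.

We use the following standard facts [13, 21].

- A Clifford unitary permutes the $W_x$, up to phases, by a linear map that preserves $[\cdot,\cdot]$. Every such map arises in this way. In particular $M_\alpha$ is Clifford-invariant.
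- Such a map takes any given subspace to a standard form. The standard form consists of all Paulis on the first $t$ qudits, times all diagonal Paulis on the next $s$ qudits, for some $s,t\ge0$.
- A *Lagrangian* is an $n$-dimensional subspace $L$ on which $[\cdot,\cdot]$ vanishes. The joint eigenvectors of $\{W_x:x\in L\}$ form its *stabilizer basis*, and are called stabilizer states. The standard Lagrangian $\{(0,b)\}$ gives the computational basis.
- For qubits, the stabilizer states are, up to a phase, the states
$$|E|^{-1/2}\sum_{u\in E}i^{\ell(u)}(-1)^{Q(u)}|u\rangle.\tag{3}$$
Here $E$ is an affine subspace, and $\ell,Q:\mathbb F_2^n\to\{0,1\}$ have degree at most 1 and 2 respectively.

We write $\mu_L^\psi$ for the outcome distribution of measuring $\psi$ in the basis of $L$. For qubits, the *stabilizer nullity* is $\nu(\psi)=n-\dim G$, where $G=\{x:W_x\psi\propto\psi\}$.

**Information theory.** For $0<\alpha<1$, the Rényi entropy is $H_\alpha(P)=\frac1{1-\alpha}\log\sum_xP(x)^\alpha$. Its limits are $H_0=\log|\mathrm{supp}\,P|$ and the Shannon entropy $H_1=H$.

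It is non-increasing in $\alpha$ and additive on independent pairs. Applying a function cannot increase it, and a function whose fibers have size at most $m$ decreases it by at most $\log m$. Adding an independent random variable cannot decrease it. Jensen's inequality gives

$$H_\alpha(P)=\max_Q\Big(H(Q)-\tfrac{\alpha}{1-\alpha}\mathrm{KL}(Q\|P)\Big),\tag{4}$$

with the maximum attained at $Q\propto P^\alpha$.

We need the entropic uncertainty principle [22]. If $U$ is an $m\times m$ unitary whose entries have modulus $m^{-1/2}$, then every unit vector $v$ satisfies

$$H(|v|^2)+H(|Uv|^2)\ge\log m.\tag{5}$$

In particular $|\mathrm{supp}\,v|\cdot|\mathrm{supp}\,Uv|\ge m$.

**Lemma 1.** *Let $\mathbf X$ have the Pauli distribution of $(\phi,\psi)$, and let $L$ be a Lagrangian. In coordinates where $L$ is standard, $\mathbf X\bmod L$ is distributed as the difference of independent samples from $\mu^\phi_L$ and $\mu_L^\psi$. Consequently, for $\alpha\in[0,1]$,*

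$$\max\{H_\alpha(\mu^\phi_L),\,H_\alpha(\mu^\psi_L),\,M_\alpha(\phi,\psi)\}\ \le\ H_\alpha(\mathbf X\bmod L)\ \le\ H_\alpha(\mu^\phi_L)+H_\alpha(\mu^\psi_L).$$

*Proof.* We have

$$\langle\phi|W_{(a,b)}|\psi\rangle=\sum_u\overline{\phi(u+a)}\,\psi(u)\,\omega^{b\cdot u}.\tag{6}$$

Parseval's identity gives $\sum_bp(a,b)=\sum_u|\phi(u+a)|^2|\psi(u)|^2$, which is the first claim. The inequalities follow from the properties of $H_\alpha$ listed above and $|L|=N$. ∎

**Additive combinatorics.** Plünnecke's inequality says that if $|A+A|\le\kappa|A|$, then the $t$-fold sumset satisfies $|tA|\le\kappa^t|A|$ (see [23]). We also use two deeper results.

**Theorem 1** ([16, Theorem 1.8], [17, Theorem 1.3]). *There are constants $C_2=11$ and $C_q=O(q^3)$ with the following property. If $\mathbf X,\mathbf Y$ are independent and identically distributed in $\mathbb F_q^m$, then some subspace $V$ satisfies*

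$$2H(\mathbf X\bmod V)+\log|V|-H(\mathbf X)\ \le\ C_q\big(H(\mathbf X+\mathbf Y)-H(\mathbf X)\big).$$

In terms of the entropic Ruzsa distance used in those papers, this reads $2d[\mathbf X;U_V]\le C_q\,d[\mathbf X;-\mathbf X]$.

**Theorem 2** (Even-Zohar [24]). *If $A\subseteq\mathbb F_2^n$ satisfies $|A+A|\le\kappa|A|$, then the affine span of $A$ has size $O(4^\kappa/\kappa)\cdot|A|$.*

## 3 Structure of Pauli-sparse states

We state the inverse theorem for a pair of states and any prime $q$. This does not lengthen the proof, and it is needed for Wigner functions.

**Theorem 3.** *For all $n$-qudit states $\phi,\psi$ there is a Lagrangian $L$ such that, for every $\alpha\in[0,1]$,*

$$\max\{H_\alpha(\mu_L^\phi),\,H_\alpha(\mu_L^\psi)\}\ \le\ 2M_\alpha(\phi,\psi)+C_qM_1(\phi,\psi)\ \le\ (C_q+2)\,M_\alpha(\phi,\psi).$$

For $q=2$ and $\phi=\psi$, this theorem and Lemma 1 give (1). In the resulting basis, a $k$-Pauli-sparse state has at most $k^{13}$ non-zero amplitudes. Taking $\alpha=1/2$ shows that every state has $\|\psi\|_1\le\mathcal D(\psi)^{13}$ in that basis.

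**Theorem 4.** *Every $k$-Pauli-sparse state of qubits has $\nu\le2\sqrt k+13\log k+O(1)$. For every $t\ge1$ there is a state with $\nu=t$ whose Pauli sparsity $k$ satisfies $\nu\ge2\sqrt k-2$.*

We prove Theorem 3 in Section 3.1 and Theorem 4 in Section 3.2. The other consequences are in Section 3.3.

### 3.1 Proof of the inverse theorem

Let $\mathbf X,\mathbf Y$ be independent samples from the Pauli distribution $p$ of $(\phi,\psi)$. Abbreviate $M_\alpha=M_\alpha(\phi,\psi)$.

#### 3.1.1 Step 1: The Pauli distribution has small doubling

**Lemma 2.** *For every $z$ in the support of $\mathbf X+\mathbf Y$ we have $H(\mathbf X\mid\mathbf X+\mathbf Y=z)\ge\log N$. Consequently,*

$$H_\alpha(\mathbf X+\mathbf Y)\le\log N+2M_\alpha\qquad\text{for all }\alpha\in[0,1].$$

*Proof.* Fix $z$, let $\psi'=W_z\psi$, and define

$$g(x)=\langle\phi\otimes\phi|\,W_x\otimes W_x^\dagger\,|\psi\otimes\psi'\rangle.$$

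Then $|g(x)|^2=N^2p(x)p(z-x)$. So the conditional distribution in question is $|g|^2/\|g\|_2^2$.

Let $U$ be the $N^2\times N^2$ unitary with entries $U_{y,x}=\omega^{[x,y]}/N$. Since $\omega^{[x,y]}W_x=W_y^\dagger W_xW_y$, Eq. (2) gives

$$\frac1N\sum_x\omega^{[x,y]}\,W_x\otimes W_x^\dagger=(W_y^\dagger\otimes I)\,\mathrm{SWAP}\,(W_y\otimes I)=\mathrm{SWAP}\,(W_y\otimes W_y^\dagger).$$

The vector $\phi\otimes\phi$ is invariant under SWAP, so $Ug=g$. Now (5) gives $2H(|g|^2/\|g\|_2^2)\ge\log N^2$, which is the first claim.

For $0<\alpha<1$, group the pairs $(x,y)$ by their sum and use $H_\alpha\ge H$:

$$\Big(\sum_xp(x)^\alpha\Big)^2=\sum_z(p*p)(z)^\alpha\,2^{(1-\alpha)H_\alpha(\mathbf X\mid\mathbf X+\mathbf Y=z)}\ \ge\ N^{1-\alpha}\sum_z(p*p)(z)^\alpha.$$

Hence $H_\alpha(\mathbf X+\mathbf Y)\le2H_\alpha(\mathbf X)-\log N=\log N+2M_\alpha$. The cases $\alpha=0,1$ follow by taking limits. ∎

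#### 3.1.2 Step 2: From a subspace to a stabilizer basis

The subspace supplied by Theorem 1 need not consist of commuting operators. The next lemma shows that a subspace with a heavy coset has a large commuting part. Similar steps appear in [8, 9, 10].

**Lemma 3.** *For every subspace $V\subseteq\mathbb F_q^{2n}$ there is a Lagrangian $L$ such that every coset of $V$ has $p$-mass at most $|V\cap L|/N$.*

*Proof.* Bring $V$ to standard form with parameters $t,s$, and let $L$ be the standard Lagrangian. Then $|V\cap L|=q^{t+s}$, and the operators in $V$ act only on the first $t+s$ qudits.

Fix $x$, and let $\sigma$ be the partial trace of $W_x|\psi\rangle\langle\phi|$ over the other qudits. Its trace norm is at most 1, so its Frobenius norm is too. Parseval's identity on $t+s$ qudits gives

$$N\,p(V+x)=\sum_{v\in V}|\mathrm{Tr}(W_v\sigma)|^2\le q^{t+s}\|\sigma\|_F^2\le|V\cap L|.\qquad∎$$

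By Lemma 2, $H(\mathbf X+\mathbf Y)-H(\mathbf X)\le M_1$. Take $V$ from Theorem 1, take $L$ from Lemma 3, and put $h=H(\mathbf X\bmod V)$. Lemma 3 implies $h\ge\log N-\log|V\cap L|$. Each coset of $V$ meets at most $|V|/|V\cap L|$ cosets of $L$. Therefore

$$H(\mathbf X\bmod L)\ \le\ h+\log\frac{|V|}{|V\cap L|}\ \le\ 2h+\log|V|-\log N\ \le\ (C_q+1)M_1.\tag{7}$$

The last step uses Theorem 1 and $H(\mathbf X)=\log N+M_1$.

#### 3.1.3 Step 3: From Shannon entropy to all smaller orders

A bound on Shannon entropy does not control outcomes of tiny probability. To control them we use small doubling a second time. A bar denotes reduction modulo $L$.

**Lemma 4.** *For $\alpha\in[0,1]$ we have $H_\alpha(\mathbf X+\mathbf Y)\ge H_\alpha(\bar{\mathbf X})+H(\mathbf Y\mid\bar{\mathbf Y})$.*

*Proof.* Every $\mathbf X'$ independent of $\mathbf Y$ satisfies

$$\begin{aligned}H(\mathbf X'+\mathbf Y)&=H(\bar{\mathbf X}'+\bar{\mathbf Y})+H(\mathbf X'+\mathbf Y\mid\bar{\mathbf X}'+\bar{\mathbf Y})\\&\ge H(\bar{\mathbf X}')+H(\mathbf X'+\mathbf Y\mid\mathbf X',\bar{\mathbf Y})\ =\ H(\bar{\mathbf X}')+H(\mathbf Y\mid\bar{\mathbf Y}).\end{aligned}$$

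Let $0<\alpha<1$. Give $\bar{\mathbf X}'$ the distribution that attains the maximum in (4) for $\bar{\mathbf X}$. Within each coset, give $\mathbf X'$ the conditional distribution of $\mathbf X$. By data processing,

$$\mathrm{KL}(\mathbf X'+\mathbf Y\,\|\,\mathbf X+\mathbf Y)\le\mathrm{KL}(\mathbf X'\|\mathbf X)=\mathrm{KL}(\bar{\mathbf X}'\|\bar{\mathbf X}).$$

Applying (4) to $\mathbf X+\mathbf Y$ now gives

$$H_\alpha(\mathbf X+\mathbf Y)\ \ge\ H(\bar{\mathbf X}')+H(\mathbf Y\mid\bar{\mathbf Y})-\tfrac\alpha{1-\alpha}\mathrm{KL}(\bar{\mathbf X}'\|\bar{\mathbf X})\ =\ H_\alpha(\bar{\mathbf X})+H(\mathbf Y\mid\bar{\mathbf Y}).$$

The cases $\alpha=0,1$ again follow by limits. ∎

*Proof of Theorem 3.* By (7), $H(\mathbf Y\mid\bar{\mathbf Y})=\log N+M_1-H(\bar{\mathbf Y})\ge\log N-C_qM_1$. Lemmas 2 and 4 then give $H_\alpha(\bar{\mathbf X})\le2M_\alpha+C_qM_1$. The theorem follows from Lemma 1 and $M_1\le M_\alpha$. ∎

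**Remark.** Theorem 3 in turn implies the polynomial Freiman–Ruzsa theorem over $\mathbb F_2$. Suppose $|A+A|\le\kappa|A|$, and let $g(u)=|A\cap(A+u)|/|A|$.

The Fourier coefficients of $g$ are non-negative and sum to $g(0)=1$. So each function $u\mapsto g(u)g(u+a)$ has Fourier $\ell_1$-norm at most 1, and it vanishes unless $a\in4A$. By Cauchy–Schwarz, $\|g\|_2^2=\sum_ug(u)^2\ge|A|/\kappa$. Eq. (6) and Plünnecke's inequality now show that the state $g/\|g\|_2$ has $\mathcal D\le|4A|/\|g\|_2^2\le\kappa^5$.

By Theorem 3, this state has overlap at least $\kappa^{-65}$ with some state of the form (3). Since $\sum_{u\in E}g(u)=\mathbb E_{a\in A}|A\cap(E+a)|$, some translate of $E$ contains at least $\kappa^{-66}\sqrt{|A||E|}$ points of $A$. This is a standard equivalent form of that theorem.

### 3.2 Upper and lower bounds on the nullity

From now on $q=2$, except in Corollary 1. A second uncertainty argument shows that the support of the state itself has small doubling.

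**Lemma 5.** *If $\psi$ is $k$-Pauli-sparse and $A=\{u:\psi(u)\ne0\}$, then $|A+A|\le\sqrt k\,|A|$.*

*Proof.* For $a\in A+A$, the function $u\mapsto\overline{\psi(u+a)}\psi(u)$ is non-zero at exactly $r(a)=|A\cap(A+a)|$ points. By (5) and (6), $p(a,b)\ne0$ for at least $N/r(a)$ values of $b$. Since $\sum_ar(a)=|A|^2$, Cauchy–Schwarz gives

$$k\ \ge\sum_{a\in A+A}\frac1{r(a)}\ \ge\ \frac{|A+A|^2}{|A|^2}.\qquad∎$$

*Proof of Theorem 4.* By Theorem 3 we may apply a Clifford unitary and assume $|A|\le k^{13}$. By Lemma 5 and Theorem 2, the affine span of $A$ has dimension $m\le2\sqrt k+13\log k+O(1)$. The vectors $b$ for which $b\cdot u$ is constant on $A$ form a space of dimension $n-m$. Each of them satisfies $W_{(0,b)}\psi=\pm\psi$. Hence $\nu\le m$.

For the lower bound, take a $t$-qubit state with distinct positive amplitudes on $A=\{0,e_1,\dots,e_t\}$ and zero amplitudes elsewhere. Suppose $W_{(a,b)}\psi\propto\psi$. Comparing moduli gives $a=0$, and comparing signs then gives $b=0$. So $\nu=t$.

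Each of the $\binom{t+1}2$ non-zero elements $a\in A+A$ comes from a unique pair $\{u,v\}$. For such $a$, Eq. (6) equals $\psi(u)\psi(v)\big((-1)^{b\cdot u}+(-1)^{b\cdot v}\big)$, which vanishes for half of all $b$. Hence $k\le1+t(t+1)/4\le(t/2+1)^2$. ∎

### 3.3 Further consequences

**Robustness of magic and Wigner negativity.** The robustness $\mathcal R(\psi)$ is the least value of $\sum_i|c_i|$ over real decompositions $|\psi\rangle\langle\psi|=\sum_ic_i|\sigma_i\rangle\langle\sigma_i|$ into stabilizer states.

For odd $q$, let $J|u\rangle=|-u\rangle$. The Wigner function is $w(x)=\frac1N\langle\psi|W_xJW_x^\dagger|\psi\rangle$. Put $\mathcal N(\psi)=\sum_x|w(x)|$, whose logarithm is known as the mana.

**Corollary 1.** *Every pure state of qubits satisfies $\mathcal D\le\mathcal R\le2\mathcal D^{26}$. For odd prime $q$, every pure state of qudits satisfies $\mathcal N\le\mathcal R\le q\,\mathcal N^{2C_q+4}$.*

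*Proof.* Stabilizer states have $\mathcal D=1$ and $\mathcal N=1$, so the lower bounds follow from the triangle inequality.

We claim that $\mathcal R\le q\|\psi\|_1^2$, with amplitudes taken in any stabilizer basis. Let $u\ne v$. An affine change of variables, which is a Clifford unitary, turns $|v\rangle\langle u|$ into $|1\rangle\langle0|\otimes|0^{n-1}\rangle\langle0^{n-1}|$. We have $|1\rangle\langle0|=\frac1q\sum_bW_{(1,b)}$. Each $W_{(1,b)}$ is a combination of $q$ stabilizer projectors with coefficients of modulus 1.

So every $|v\rangle\langle u|$ is a complex combination of stabilizer projectors of total weight at most $q$. Expanding $|\psi\rangle\langle\psi|$ and taking real parts of the coefficients proves the claim.

Now $\|\psi\|_1^2=2^{H_{1/2}(\mu_L^\psi)}$. For qubits, apply Theorem 3 with $M_{1/2}(\psi)=2\log\mathcal D$. For odd $q$, the operator $W_xJW_x^\dagger$ equals $W_{2x}J$ up to a phase. Hence $M_{1/2}(\psi,J\psi)=2\log\mathcal N$, and we apply Theorem 3 to the pair $(\psi,J\psi)$. ∎

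The remaining corollaries use the fact that *any* stabilizer basis that correlates with the state is already a good basis.

**Lemma 6.** *Suppose the basis of $L$ contains a state with fidelity at least $F>0$ with $\psi$. Then for $0\le\alpha<1$,*

$$H_\alpha(\mu_L^\psi)\le2M_\alpha(\psi)+\tfrac2{1-\alpha}\log(1/F).$$

*In particular, in this basis $\|\psi\|_1\le\mathcal D^2/F^2$. If $\psi$ is $k$-Pauli-sparse, it has at most $k^2/F^2$ non-zero amplitudes in this basis.*

*Proof.* It suffices to treat $\alpha>0$. By Lemma 1, $p(L)=\sum_u\mu_L^\psi(u)^2\ge F^2$.

Let $g=p*(p\,1_L)$, so that $g\le p*p$. On a coset of $L$ with $p$-mass $m>0$, the values of $g$ sum to $m\,p(L)$, and each is at most $m/N$. So the sum of $g^\alpha$ over that coset is at least

$$m\,p(L)\,(m/N)^{\alpha-1}\ \ge\ F^2N^{1-\alpha}m^\alpha.$$

Summing over cosets gives $H_\alpha(\mathbf X+\mathbf Y)\ge\log N+H_\alpha(\mathbf X\bmod L)-\frac2{1-\alpha}\log(1/F)$. Now apply Lemmas 1 and 2. ∎

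**Boolean functions and unitaries.** For $f:\mathbb F_2^n\to\{-1,1\}$, let $f_a(u)=f(u)f(u+a)$ be its derivative in direction $a$. If $f$ is a quadratic phase times an $s$-Fourier-sparse function, then every $f_a$ is $s^2$-Fourier-sparse. Likewise, a Clifford unitary times a combination of $s$ Paulis conjugates every Pauli to a combination of at most $s^2$ Paulis. Both statements have converses, even when sparsity is assumed only on average.

**Corollary 2.**

1. *If $\mathbb E_a|\mathrm{supp}\,\widehat{f_a}|\le k$, then $(-1)^Qf$ is $4k^{54}$-Fourier-sparse for some polynomial $Q$ of degree at most 2 over $\mathbb F_2$.*
2. *Let $U$ be a unitary such that $UW_xU^\dagger$ has at most $k$ Pauli terms on average over $x$. Then, for some Clifford unitary $C$, the operator $UC^\dagger$ has at most $k^{54}$ Pauli terms.*

*Proof.* (1) By (6), the phase state $\psi_f=N^{-1/2}\sum_uf(u)|u\rangle$ is $k$-Pauli-sparse. By Theorem 3 it has fidelity $F\ge k^{-13}$ with a state of the form (3).

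Put $\beta=|\mathbb E_u[f(-1)^Q\,1_E\,i^{-\ell}]|$. Then $\beta\le|E|/N$, and so $F=\beta^2N/|E|\le\beta$. The function $1_E\,i^{-\ell}$ has Fourier $\ell_1$-norm at most $\sqrt2$. Hence $(-1)^Qf$ has a Fourier coefficient of magnitude at least $F/\sqrt2$. Apply Lemma 6, with fidelity $F^2/2$, to the stabilizer basis formed by the phase states of the functions $(-1)^{Q(u)+b\cdot u}$.

(2) The Choi state $|U\rangle=N^{-1/2}\sum_uU|u\rangle\otimes|u\rangle$ is $k$-Pauli-sparse. So it has fidelity $F\ge k^{-13}$ with a stabilizer state $\sigma$. Local Clifford unitaries turn $\sigma$ into $n-t$ Bell pairs and $t$ copies of $|00\rangle$, for some $t$ [25]. Since $|U\rangle$ is maximally entangled, $F\le2^{-t}$.

Expanding each $|00\rangle$ into two Bell states writes $\sigma$ as a combination of Choi states of Clifford unitaries, of total weight $2^{t/2}$. So some Clifford unitary $C$ has $|\langle C|U\rangle|\ge2^{-t/2}\sqrt F\ge F$. Apply Lemma 6, with fidelity $F^2$, to the stabilizer basis $\{|W_xC\rangle\}_x$. ∎

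**Classical simulation.** The next bound depends on the largest stabilizer norm reached during a computation. It does not depend on how many of the gates are non-Clifford.

**Corollary 3.** *Consider a circuit of $T$ arbitrary two-qubit gates applied to $|0^n\rangle$, and suppose the state after each gate has stabilizer norm at most $D$. Let $0<\varepsilon<1$. Using $\mathrm{poly}(n)\cdot2^{O(\log^2(2DT/\varepsilon))}$ arithmetic operations, one can compute a Clifford circuit $C$ and a vector $v$ with $\mathrm{poly}(DT/\varepsilon)$ non-zero entries such that $Cv$ is within Euclidean distance $\varepsilon$ of the final state.*

*Proof.* We first show how to find a stabilizer state of maximum overlap with a given vector $v$ that has at most $s$ non-zero entries. A state of the form (3) has overlap at most $s\|v\|_\infty/\sqrt{|E|}$, while a computational basis state achieves $\|v\|_\infty$. So a maximizer has $|E|\le s^2$. Restricting it to the affine span of $E\cap\mathrm{supp}\,v$ and renormalizing does not decrease the overlap.

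It therefore suffices to try the affine spans of $O(\log s)$ points of $\mathrm{supp}\,v$, and all states (3) on each. This is $s^{O(\log s)}$ candidates. The winner is mapped to $|0^n\rangle$ by a Clifford circuit with at most $2\log s$ Hadamard gates, so we can also rewrite $v$ in its basis.

Now put $R=16D^{54}$, $\delta=\varepsilon D^{-13}/(4T)$ and $s=\lceil R^2/\delta^2\rceil$. After $t$ gates we maintain $C$ and an $s$-sparse $v$ such that $Cv$ is within $t\delta$ of the true state. We process the next gate $U$ in three steps.

1. Replace $v$ by $C^\dagger UCv$. The operator $C^\dagger UC$ has at most 16 Pauli terms, so $v$ is now $16s$-sparse. The error is unchanged.
2. Find a stabilizer state of maximum overlap with $v$, and update $C$ and $v$ to its basis. By Theorem 3, the true state has overlap at least $D^{-13}$ with some stabilizer state. So its overlap with the one we found is at least $D^{-13}-2T\delta\ge D^{-13}/2$. By Lemma 6, the true state has $\ell_1$-norm at most $R$ in the new basis.
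3. Replace $v$ by its Euclidean projection onto the $\ell_1$-ball of radius $R$, which is computed by soft thresholding. The ball is convex and contains the true state, so the error does not grow. Then keep only the $s$ largest entries, which adds error at most $R/\sqrt s\le\delta$.

After $T$ gates the error is at most $T\delta\le\varepsilon$. ∎

## 4 Learning $k$-Pauli-sparse states

Let $\mathcal C_{n,k}$ be the class of $k$-Pauli-sparse $n$-qubit states. A learner must output a pure state within trace distance $\varepsilon$ of the target, with probability at least $2/3$. Throughout this section $2\le k\le2^n$ and $0<\varepsilon\le1/3$.

**Theorem 5.** *The class $\mathcal C_{n,k}$ can be learned from $O\big(n+k(\log k)^4\log(1/\varepsilon)/\varepsilon^2\big)$ copies.*

**Theorem 6.** *Learning $\mathcal C_{n,k}$ requires $\Omega(n+k/\varepsilon^2)$ copies.*

### 4.1 Upper bound on learning $k$-Pauli-sparse states

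By Theorem 4, we can fix an integer $r\le n$ with $r=O(\sqrt k)$ that bounds the nullity of every state in $\mathcal C_{n,k}$.

#### 4.1.1 Phase 1: Learning the Pauli span

Bell difference sampling uses four copies of $\psi$ to produce one sample from $p*p$ [14]. The next lemma is the compression step of [18], analyzed so that $n$ is not multiplied by the accuracy parameter.

**Lemma 7.** *Let $\psi\in\mathcal C_{n,k}$ and $0<\gamma\le1/20$. From $O(n+r/\gamma)$ copies one can find, with probability at least $0.9$, a Clifford unitary $C$ and an integer $n'\le r$ such that the vector*

$$\varphi=(I\otimes\langle0^{n-n'}|)\,C\psi$$

*has squared norm at least $1-\gamma$ and equals $(I\otimes\langle0^{r-n'}|)\,\xi$ for some $\xi\in\mathcal C_{r,k}$.*

*Proof.* Draw samples from $p*p$ and let $V$ be their span. Orthogonal complements below refer to $[\cdot,\cdot]$. A Pauli that anticommutes with an element of $G$ has expectation zero. So $V\subseteq G^\perp$, and $\dim V\le n+r$.

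While $\dim V<n$, we have $(p*p)(V)\le|V|/N\le1/2$, so each sample enlarges $V$ with probability at least $1/2$. After that, $V$ can grow at most $r$ more times. As long as $(p*p)(V)<1-\gamma$, each sample enlarges it with probability at least $\gamma$. So the expected number of samples until $(p*p)(V)\ge1-\gamma$ is at most $2n+r/\gamma$. By Markov's inequality, 20 times as many suffice with probability $0.95$.

In that case some coset of $V$ has $p$-mass greater than $1/2$. By Lemma 3, $V$ then contains a Lagrangian $L$, so $V^\perp\subseteq L$. Write $\dim V=n+n'$. Choose $C$ to map $V^\perp$ to the diagonal Paulis on the last $n-n'$ qubits.

By Lemma 1, $(p*p)(V)$ is the probability that four independent measurements of those qubits sum to zero. So one outcome has probability at least $1-\gamma$. One more copy reveals this outcome with probability at least $1-\gamma$. We add bit flips to $C$ so that the outcome becomes $0^{n-n'}$.

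Finally, $G\subseteq V^\perp$. So $C\psi$ is fixed by $n-r$ independent diagonal Paulis on the last $n-n'$ qubits. A linear change of variables on those qubits turns $C\psi$ into $\xi\otimes|0^{n-r}\rangle$ and leaves $\varphi$ unchanged. The state $\xi$ has the same Pauli sparsity as $\psi$. ∎

#### 4.1.2 Phase 2: Learning the remaining qubits

Full tomography on $r$ qubits would cost $2^{\Theta(r)}$ copies. We show instead that $\mathcal C_{r,k}$ is small.

The proof combines Chang's covering argument [26], random hashing, and Maurey's sampling method. The last of these was used for Boolean functions by Haviv and Regev [27], and for Pauli measurements by Liu [28]. Iterated sumsets also serve as candidate supports in [3].

**Lemma 8.** *For $0<\delta\le1/2$, the class $\mathcal C_{r,k}$ has a $\delta$-net in trace distance of size $2^{O(k(\log k)^4\log(1/\delta))}$.*

*Proof.* Let $\xi\in\mathcal C_{r,k}$. By Theorem 3, after applying one of $2^{O(r^2)}=2^{O(k)}$ Clifford unitaries, its support $A$ has size at most $k^{13}$. By Lemma 5, $|A+A|\le\sqrt k\,|A|$.

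*Describing a superset of $A$.* Let $j=\lceil2\sqrt k\rceil$ and start with $P=\{0\}$. As long as there is a set $R\subseteq A$ of size $j$ such that the translates $P+u$ for $u\in R$ are disjoint, replace $P$ by $P+R$.

After $t$ steps, $|P|=j^t$ and $P\subseteq tA$. Plünnecke's inequality gives $2^t\le|A|$, so the process stops after $O(\log k)$ steps. Let $R\subseteq A$ now be maximal with disjoint translates. Then $|R|<j$, and

$$A\subseteq B:=R+P+P.$$

We have $|B|=2^{O((\log k)^2)}$. The set $B$ is specified by $O(\sqrt k\log k)$ vectors of $r$ bits each, so there are $2^{O(k\log k)}$ possibilities for it.

*Hashing to few qubits.* Fix $m=O((\log k)^2)$ with $2^m\ge|B|^2$. Let $\pi:\mathbb F_2^r\to\mathbb F_2^m$ be a uniformly random linear map. It is injective on $B$ with probability greater than $1/2$. Put $\xi^\pi=\sum_u\xi(u)|\pi u\rangle$. By (6),

$$\langle\xi^\pi|W_{(a',b')}|\xi^\pi\rangle=\sum_{a:\ \pi a=a'}\langle\xi|W_{(a,\pi^{\mathsf T}b')}|\xi\rangle.$$

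So the number of non-zero Pauli coefficients of $\xi^\pi$ is at most the number of pairs $(a,b')$ for which $(a,\pi^{\mathsf T}b')$ lies in the Pauli support of $\xi$.

For $b'\ne0$ the vector $\pi^{\mathsf T}b'$ is uniform, so each such $b'$ contributes at most $k$ pairs in expectation. The value $b'=0$ contributes at most $|A+A|\le2^m$ pairs. By Markov's inequality, the total is at most $4k2^m$ with probability at least $1/2$. Hence some $\pi$ is injective on $B$ and has $\xi^\pi\in\mathcal C_{m,4k}$.

There are $2^{mr}$ choices of $\pi$. Once the Clifford unitary, $B$ and $\pi$ are fixed, the map $\xi\mapsto\xi^\pi$ is an isometry. So $\mathcal C_{r,k}$ is a union of $2^{O(k\log k)}$ sets, each isometric to a subset of $\mathcal C_{m,4k}$.

*Covering $\mathcal C_{m,4k}$.* Let $\rho,\rho'$ be the density matrices of two states in this class at distance at most $\lambda$. Expand $\rho'-\rho=\sum_Pc_PP$ in Hermitian Paulis. At most $8k2^m$ coefficients are non-zero, and $\sum_Pc_P^2\le2\lambda^2/2^m$. Therefore $\sum_P|c_P|\le4\sqrt k\,\lambda$.

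It follows that $\rho'-\rho$ is the mean of a random matrix of the form $\pm4\sqrt k\,\lambda P$. The matrix Hoeffding inequality [29] applies to $s$ independent, identically distributed Hermitian $2^m\times2^m$ matrices of norm at most 1. It says that their average is at distance $\eta$ or more from its mean with probability at most $2^{m+1}e^{-s\eta^2/32}$. Taking $\eta=1/(16\sqrt k)$, some average of $s=O(km)$ matrices $\pm4\sqrt k\,\lambda P$ is within $\lambda/4$ of $\rho'-\rho$ in operator norm.

There are at most $(2\cdot4^m)^s=2^{O(km^2)}$ such averages. So every ball of radius $\lambda$ in $\mathcal C_{m,4k}$ is covered by $2^{O(km^2)}$ balls of radius $\lambda/2$ centered in the class. Iterating from $\lambda=1$ gives a $(\delta/2)$-net of size $2^{O(km^2\log(1/\delta))}$. Every subset of $\mathcal C_{m,4k}$ then has a $\delta$-net of at most this size, and the lemma follows. ∎

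*Proof of Theorem 5.* Apply Lemma 7 with $\gamma=\varepsilon^2/4$. Let $\rho$ be the density matrix of $\varphi/\|\varphi\|$. The state $C\psi$ is within distance $\varepsilon/2$ of $\rho\otimes|0^{n-n'}\rangle\langle0^{n-n'}|$. Each further copy of $\psi$ yields a copy of $\rho$ with probability at least $1-\gamma$, and we see when it does. It remains to learn $\rho$ to distance $\varepsilon/2$.

Let $\delta=\varepsilon/8$. Take a net for $\mathcal C_{r,k}$ from Lemma 8 whose radius is a small constant times $\delta$. Apply $I\otimes\langle0^{r-n'}|$ to its elements and normalize the non-zero results. Since $\|\varphi\|^2\ge1/2$, this gives distinct pure states $\rho_1,\dots,\rho_M$ of which one, say $\rho_j$, is within $\delta$ of $\rho$. Here $\log M=O(k(\log k)^4\log(1/\varepsilon))$.

The observables $O_{il}=(\rho_i-\rho_l)/\|\rho_i-\rho_l\|$ have operator norm 1 and $\mathrm{Tr}\,O_{il}^2=2$. Classical shadows with random Clifford measurements [30] therefore estimate all the values $\mathrm{Tr}(O_{il}\rho)$ to within $\delta$, with probability $0.95$, from $O(\log(2M)/\delta^2)$ copies.

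Output the $\rho_i$ whose expectation values have the smallest maximum deviation from these estimates. The deviation of $\rho_j$ is at most $3\delta$. So if $i\neq j$, then

$$2\|\rho_i-\rho_j\|=\mathrm{Tr}\big(O_{ij}(\rho_i-\rho_j)\big)\le6\delta.$$

Hence $\rho_i$ is within $4\delta=\varepsilon/2$ of $\rho$.

A constant factor more copies of $\psi$ supply enough copies of $\rho$ with probability $0.95$. The total failure probability is then at most $0.2$. ∎

This also gives an exact learning result in the model of [1]. The class below contains all quadratic phases, whose Fourier sparsity can be $2^n$.

**Corollary 4.** *Boolean functions with $\mathbb E_a|\mathrm{supp}\,\widehat{f_a}|\le k$ can be exactly learned from $O(n)+\widetilde O(k^2)$ uniform quantum examples.*

*Proof.* A uniform quantum example yields the phase state $\psi_f\in\mathcal C_{n,k}$ with probability $1/2$ (see [1]).

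Let $f\ne\pm g$ be in the class. The directions $a$ with $f_a=g_a$ form a proper subspace. So for some $a$, the function $f_a-g_a$ is non-zero and $4k$-Fourier-sparse. By (5) it is non-zero on at least a $1/(4k)$ fraction of inputs. Hence $f$ differs from each of $g$ and $-g$ on at least a $1/(8k)$ fraction of inputs, and $\psi_f,\psi_g$ are at distance at least $1/(2\sqrt k)$.

Theorem 5 with $\varepsilon=1/(5\sqrt k)$ therefore identifies $f$ up to sign. One classical example fixes the sign. ∎

### 4.2 Lower bound on learning $k$-Pauli-sparse states

Both terms of the lower bound come from standard dimension arguments.

*Proof of Theorem 6.* Suppose $T$ copies suffice. The class contains all stabilizer states. There are at least $2^{n^2/2}$ of them, at pairwise distance at least $1/\sqrt2>2\varepsilon$. So the learner identifies a random one with probability at least $2/3$, from a state of dimension $2^{nT}$. This requires $2^{nT}\ge\frac23\,2^{n^2/2}$, and hence $T=\Omega(n)$.

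The class also contains every state on $\lfloor\log k\rfloor$ qubits, padded with zeros. Let $d+1=2^{\lfloor\log k\rfloor}$ and choose such a state from the Haar measure. The states within distance $\varepsilon$ of any fixed output have measure at most $\varepsilon^{2d}$.

The $T$ copies lie in the symmetric subspace, which has dimension $\binom{T+d}d$. Restrict the learner's measurement operators to that subspace. Each outcome has probability at most the trace of its operator, and these traces sum to $\binom{T+d}d$. Therefore

$$\frac23\ \le\ \binom{T+d}{d}\varepsilon^{2d}\ \le\ \Big(\frac{e(T+d)\varepsilon^2}d\Big)^d.$$

It follows that $T\ge d\big(\frac2{3e\varepsilon^2}-1\big)=\Omega(k/\varepsilon^2)$. ∎

## 5 Future work

The nullity bound is tight up to an additive logarithm, and the number of copies is tight up to logarithmic factors. We leave three questions open.

- **The best exponent.** The constant 13 is unlikely to be optimal. A product of $m$ generic real one-qubit states has $k=(3/2)^m$. It has non-zero overlap with every stabilizer state, because real product states span the whole space. So the exponent for $\alpha=0$ is at least $1/\log(3/2)\approx1.71$. Is this the true value?
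- **Polynomial time.** Can the number of copies in Theorem 5 be achieved in time $\mathrm{poly}(n,k,1/\varepsilon)$? By Lemma 6, finding a good basis reduces to finding one stabilizer state of inverse-polynomial fidelity. This is also the only superpolynomial step in Corollary 3.
- **Higher derivatives.** Suppose the $j$-th derivatives of a Boolean function have average Fourier sparsity $k$. Is the function a polynomial phase of degree $j+1$ times a function of Fourier sparsity $(2k)^{O_j(1)}$? Corollary 2 is the case $j=1$.

## References

[1] S. Arunachalam, S. Chakraborty, T. Lee, M. Paraashar, R. de Wolf. Two new results about quantum exact learning. *Quantum* 5:587, 2021.

[2] S. Sanyal. Fourier sparsity and dimension. *Theory of Computing* 15, 2019.

[3] Z. Ye. Nearly optimal quantum sample complexity of learning Fourier-sparse Boolean functions. arXiv:2610.17648.

[4] K. Bu, D. E. Koh. Efficient classical simulation of Clifford circuits with nonstabilizer input states. *Phys. Rev. Lett.* 123, 2019.

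[5] M. Beverland, E. Campbell, M. Howard, V. Kliuchnikov. Lower bounds on the non-Clifford resources for quantum computations. *Quantum Sci. Technol.* 5, 2020.

[6] L. Leone, S. F. E. Oliviero, A. Hamma. Stabilizer Rényi entropy. *Phys. Rev. Lett.* 128, 2022.

[7] P. S. Tarabunga, M. Frau, T. Haug, E. Tirrito, L. Piroli. A nonstabilizerness monotone from stabilizerness asymmetry. arXiv:2411.05766.

[8] S. Arunachalam, A. Dutt. Polynomial-time tolerant testing stabilizer states. *STOC*, 2025.

[9] Z. Bao, P. van Dordrecht, J. Helsen. Tolerant testing of stabilizer states with a polynomial gap via a generalized uncertainty relation. *STOC*, 2025.

[10] S. Mehraban, M. Tahmasbi. Improved bounds for testing low stabilizer complexity states. arXiv:2410.24202.

[11] S. Arunachalam, A. Dutt. Learning stabilizer structure of quantum states. arXiv:2510.05890.

[12] M. Howard, E. Campbell. Application of a resource theory for magic states to fault-tolerant quantum computing. *Phys. Rev. Lett.* 118, 2017.

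[13] D. Gross. Hudson's theorem for finite-dimensional quantum systems. *J. Math. Phys.* 47, 2006.

[14] D. Gross, S. Nezami, M. Walter. Schur–Weyl duality for the Clifford group with applications. *Comm. Math. Phys.* 385, 2021.

[15] G. Vidal. Efficient classical simulation of slightly entangled quantum computations. *Phys. Rev. Lett.* 91, 2003.

[16] W. T. Gowers, B. Green, F. Manners, T. Tao. On a conjecture of Marton. *Ann. of Math.* 201, 2025.

[17] W. T. Gowers, B. Green, F. Manners, T. Tao. Marton's conjecture in abelian groups with bounded torsion. arXiv:2404.02244.

[18] S. Grewal, V. Iyer, W. Kretschmer, D. Liang. Efficient learning of quantum states prepared with few non-Clifford gates. arXiv:2305.13409.

[19] H.-Y. Huang, R. Kueng, J. Preskill. Information-theoretic bounds on quantum advantage in machine learning. *Phys. Rev. Lett.* 126, 2021.

[20] A. Sen. Learning sparse quantum states. arXiv:2609.12219.

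[21] J. Dehaene, B. De Moor. Clifford group, stabilizer states, and linear and quadratic operations over GF(2). *Phys. Rev. A* 68, 2003.

[22] H. Maassen, J. B. M. Uffink. Generalized entropic uncertainty relations. *Phys. Rev. Lett.* 60, 1988.

[23] T. Tao, V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[24] C. Even-Zohar. On sums of generating sets in $\mathbb Z_2^n$. *Combin. Probab. Comput.* 21, 2012.

[25] D. Fattal, T. S. Cubitt, Y. Yamamoto, S. Bravyi, I. L. Chuang. Entanglement in the stabilizer formalism. arXiv:quant-ph/0406168.

[26] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.* 113, 2002.

[27] I. Haviv, O. Regev. The list-decoding size of Fourier-sparse Boolean functions. *ACM Trans. Comput. Theory* 8, 2016.

[28] Y.-K. Liu. Universal low-rank matrix recovery from Pauli measurements. *NeurIPS*, 2011.

[29] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

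[30] H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics* 16, 2020.
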